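# MINIMAX EXPONENTS FOR SELF-SIMILAR REGRESSION MEANS UNDER UNKNOWN, ORDINARY SMOOTH MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression on an error-prone explanatory variable usually calls for the error distribution, or for extra data from which to learn it. We show that roughness of the regression mean can take their place. The error distribution is unknown, may be biased, and may vary smoothly with the explanatory variable. We require it to be ordinary smooth of order $\beta$, with its only singularity at zero, and we require the design density and the noise variance to be infinitely differentiable. A Hölder continuous regression mean is then identified wherever it fails to be infinitely differentiable. If it is locally self-similar with index $s$, as Matérn sample paths are, the minimax exponent in $L_2$ is $s/(2s+2\beta+1)$ for $s\le 1/2$, $s/(4s+2\beta)$ for $1/2\le s\le 1$, and $1/(2s+2\beta+2)$ for $s\ge1$. For means rougher than Brownian motion, our estimator attains exactly the rate that is optimal when the error distribution is known. Without the lower bound on roughness, no polynomial rate is possible.

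**Key words and phrases:** Deconvolution, errors in variables, explained sum of squares, identification, minimax rate, nonclassical measurement error, self-similarity, wavelets.

## 1. Introduction

This paper starts from an observation of Hall, Penev and Tran (2018): under measurement error, conventional empirical wavelet coefficients are inconsistent. Those authors responded by building the error density, which they took to be known, into an explained sum of squares. They proved consistency for regression means of bounded variation. We show that, when the mean is erratic everywhere, the inconsistent coefficients themselves contain what is needed to correct for the error.

The data are independent copies of $(W,Y)$, where
$$W=X+U,\qquad Y=g(X)+V,\tag{1.1}$$
and we wish to estimate $g$ on $[0,1]$. There are no replicates, instruments or validation data. The distribution of $U$ given $X$ is unknown and may depend smoothly on $X$. Its density has a singularity at zero, such as the cusp of a Laplace density, and is smooth elsewhere. Its characteristic function decays like $|t|^{-\beta}$. The density of $X$ is smooth, and positive near $[0,1]$. Given $(X,W)$, the noise $V$ has mean zero and a variance that is a smooth function of $X$. Section 4 gives the precise conditions.

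Our first result is that a Hölder continuous $g$ is identified at every point near which it is not infinitely differentiable. The main results concern locally self-similar means, for which smoothing with bandwidth $h$ causes a bias of exact order $h^s$ in every locality. For these the minimax rate is $n^{-r}$, where
$$r=\begin{cases} s/(2s+2\beta+1), & 0<s\le 1/2,\\ s/(4s+2\beta), & 1/2\le s\le 1,\\ 1/(2s+2\beta+2), & s\ge 1.\end{cases}\tag{1.2}$$
This holds up to constants when $s<1/2$, and up to an arbitrarily small power of $n$ otherwise.

The first exponent is the one found by Fan and Truong (1993) for a known error distribution. Thus ignorance of that distribution leaves the exponent unchanged if and only if $g$ is at least as rough as Brownian motion. Beyond $s=1$, extra smoothness makes the problem harder. If the bias is only bounded above, as in the usual smoothness classes, no estimator converges uniformly at a polynomial rate.

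When $X$, $U$ and $V$ are independent, Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) gave conditions for identification without extra data. The latter paper also obtained logarithmic rates for multivariate density deconvolution. In density deconvolution, Butucea and Matias (2005) used roughness of the signal to identify the scale of the error, and Delaigle and Hall (2016) used a different kind of irregularity to remove an unknown symmetric error. For errors that depend on $X$, Hu and Schennach (2008) established identification from an instrument. Evdokimov and Zeleneev (2024) derived rates when there is an instrument and the error variance tends to zero.

The closest work is that of Chen, Hu and Lewbel (2009), for discrete $X$, and Hu, Schennach and Shiu (2022), for continuous $X$. They identify a monotone $g$ under nonclassical error and without extra data. We need neither monotonicity nor injectivity of the error operator. We know of no published minimax rates for a continuous explanatory variable in this setting.

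Several of our tools are borrowed. Self-similarity conditions come from work on adaptive confidence sets (Picard and Tribouley (2000); Giné and Nickl (2010); Patschkowski and Rohde (2019)). Formula (2.2) below is a form of the paralinearisation of Bony (1981). Its use for identification resembles the way roughness determines the derivative of a controlled rough path (Hairer and Pillai (2013)). We expand symbols in Fourier series as in Coifman and Meyer (1978), and choose a scale by the method of Lepskii (1991).

## 2. Methodology

### 2.1. Overview of wavelet decompositions

Write $u^{Ft}(t)=\int e^{itx}u(x)\,dx$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to 1 on a neighbourhood of $[-1,1]$ and supported in $(-2,2)$. Define $K$ by $K^{Ft}=\chi$, and put
$$P_hu=h^{-1}K(\cdot/h)*u,\qquad \Delta_h=P_{h/2}-P_h .$$
Scales $h$ are always powers of two. We have $P_hP_{h'}=P_{h'}$ for $h'\ge2h$, and $u=P_1u+\sum_{h\le1}\Delta_hu$. The function $\Delta_hu$ is the undecimated wavelet detail of $u$ at scale $h$. Its frequencies satisfy $1\le|ht|\le4$.

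For an interval $I$ put $\|u\|_I^2=|I|^{-1}\int_Iu^2$. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Throughout,
$$\alpha=s+\beta,\qquad s_1=\min(s,1).$$

### 2.2. Wavelet details in the measurement error model

Define $m_k(w)=E(Y^k\mid W=w)f_W(w)$ and $Tu(w)=E\{u(X)\mid W=w\}f_W(w)$. If $v$ is the variance function of $V$, then
$$m_1=Tg,\qquad m_2=T(g^2+v).\tag{2.1}$$
The functions $m_k$ can be estimated directly, but the operator $T$ is unknown.

The fine details of $g^2$ are close to $2g$ times those of $g$, and the details of $v$ are negligible. Moreover $T$ acts locally on fine details, because the error density is singular only at zero. The same unknown distortion therefore affects both functions in (2.1), and
$$\Delta_hm_2(w)\approx 2g(w)\,\Delta_hm_1(w).\tag{2.2}$$
Lemma 1 makes this precise. The coefficient in (2.2) is the unblurred value $g(w)$. Roughness of $g$ ensures that $\Delta_hm_1$ is large enough to reveal it.

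We take the sample size to be $3n$ and split the data into three equal parts, labelled $j=0,1,2$. Let $\hat m_k^{(j)}$ be the measure with mass $Y_i^k/n$ at each $W_i$ in part $j$. Fix a small $\eta>0$ and let $M$ be the least power of two with $M\ge n^\eta$. Let $\mathcal H$ be the set of scales in $[n^{-2},M^{-2}]$. For $h\in\mathcal H$ put
$$Z_k=(P_{h/M}-P_h)m_k,\qquad \hat Z_k^{(j)}=(P_{h/M}-P_h)\hat m_k^{(j)} .$$

### 2.3. Explained sum of squares

Rather than solve (2.2) separately at each point, we use it to choose among linear corrections of $\hat m_1^{(0)}$. Let $\mathcal L$ be the space of functions on $[0,1]$ spanned by $\cos kx$ and $\sin kx$, for $0\le k\le M$, and by the products of these with
$$\Delta_{h'}\hat m_1^{(0)}(x+lh'/2),\qquad l=-M,\dots,M,\quad n^{-1}\le h'\le1 .$$
Its dimension is only $O(M^2\log n)$. Lemma 3 shows that it nevertheless contains a rate-optimal deconvolution estimator, whatever the error distribution in our class.

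For $h\in\mathcal H$, divide $[0,1]$ into blocks of length $Mh$, and let $\bar u$ be the function obtained by averaging $u$ over each block. Put $\mathcal L_h=\{\bar u:u\in\mathcal L\}$, and let $\Pi_h$ be the orthogonal projection onto $\mathcal L_h$. We weight the residual in (2.2) by an independent estimate of $Z_1$, and compute the sum of squares explained by $\mathcal L_h$:
$$S_h(u)=\Big\|\Pi_h\Big\{\hat Z_1^{(1)}\big(\hat Z_2^{(2)}-2u\hat Z_1^{(2)}\big)\Big\}\Big\|^2 .\tag{2.3}$$
Let $\hat g_h$ minimise $S_h(u)$ over $u\in\mathcal L_h$ with $\|u\|_\infty\le M$. If there are several minimisers, take the one of least norm.

### 2.4. Choice of scale

With the $\hat Z$'s computed at $h=M^{-2}$, put
$$\hat\alpha=-\log\big|\langle\hat Z_1^{(1)},\hat Z_1^{(2)}\rangle\big|\big/(4\log M).$$
Then define
$$\lambda_h=M^4\big\{(nh^{2\hat\alpha})^{-1/2}+(nh^{2\hat\alpha+1/2})^{-1}\big\}.$$
Let $\hat h$ be the largest $h\in\mathcal H$ such that $\|\hat g_h-\hat g_{h'}\|\le\lambda_{h'}$ for all $h'\le h$ in $\mathcal H$. Our estimator is $\hat g=\hat g_{\hat h}$.

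## 3. Computation and Examples

### 3.1. Computing the estimator

Minimising (2.3) is a convex quadratic programme, and there are $O(\log n)$ of them to solve. The only tuning parameter is $\eta$, which must be sufficiently small. The construction is designed for asymptotic analysis, and we have not studied its numerical performance.

### 3.2. Examples

Let $X$ be normal. Given $X=x$, let $U$ be Laplace with scale $\sigma(x)$ with probability $\pi(x)$, and let it be normal $N(\mu(x),1)$ otherwise. Suppose that $\pi$, $\sigma$, $\mu$ and each of their derivatives are bounded, and that $\pi$ and $\sigma$ are bounded away from zero. This error is biased and heteroscedastic, and may be mostly normal. It satisfies Assumption A1(a,b) below with $\beta=2$.

The self-similarity condition, Assumption A2, holds for the lacunary series
$$g(x)=\sum_{j\ge1}c_jL^{-js}\cos(L^jx+\theta_j),\qquad L\ge2,\quad 1\le c_j\le2,\tag{3.1}$$
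uniformly in the $c_j$ and $\theta_j$.

It also holds for typical paths of standard random models. Let $\Gamma$ be a continuous, centred, stationary Gaussian process with spectral density of exact order $(1+|t|)^{-2s-1}$, such as a Matérn process. Let $g$ be bounded, and equal on $[-2,3]$ to $\Gamma$ plus a smooth trend. Then A2 holds almost surely, with a constant depending on the path. Both claims are verified in Section S5.

## 4. Theoretical Properties

Fix $\beta>0$, $s>0$ and constants $B_0,B_1,\ldots\ge2$. Put $a(x,t)=f_X(x)E(e^{itU}\mid X=x)$.

**Assumption A1.** For all integers $k,l\ge0$:

(a) $|\partial_x^k\partial_t^la(x,t)|\le B_{k+l}(1+|t|)^{-\beta-l}$ for all $x$ and $t$;

(b) $|a(x,t)|\ge B_0^{-1}|t|^{-\beta}$ for $x\in[-1,2]$ and $|t|\ge B_0$;

(c) $|g|\le B_0$;

(d) $E(V\mid X,W)=0$, $E(V^2\mid X,W)=v(X)$ with $|v^{(k)}|\le B_k$, and $E(|V|^k\mid X,W)\le B_k$.

**Remark 1.** Parts (a) and (b) are the usual ordinary smoothness conditions, imposed on derivatives of every order and allowed to depend on $x$. They place the singularity of the error density at zero. This fixes the location of $X$, so we do not assume that $E(U\mid X)=0$. The characteristic function may have zeros in $|t|<B_0$.

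**Assumption A2.** The function $g$ is continuous on $[-1,2]$. For each scale $h\le1/B_0$ and each interval $I\subset[-1,2]$ with $|I|\ge h(\log h)^2$,
$$B_0^{-1}h^s\le\|g-P_hg\|_I\le B_0h^s .\tag{4.1}$$

Let $\mathcal C$ be the class of models (1.1) that satisfy A1 and A2. Identification does not require A2.

**Theorem 1.** *Let two models satisfy A1, possibly with different $\beta$, and give the same distribution to $(W,Y)$. Suppose that their means $g$ and $\tilde g$ are Hölder continuous, of some positive order, on $[-1,2]$. If $x_0\in[0,1]$ has no neighbourhood on which $g$ is infinitely differentiable, then $g(x_0)=\tilde g(x_0)$.*

In particular the height of a cusp-shaped peak is identified, and a nowhere smooth mean is identified on all of $[0,1]$.

**Theorem 2.** *Let $0<\eta<1/(4\alpha+4)$ and put $\kappa=2\alpha+s_1+\max(s_1,1/2)$. Then, uniformly over $\mathcal C$,*
$$\|\hat g-g\|=O_p\big(n^{-s/(2\alpha+1)}+n^{4\eta-s_1/\kappa}\big).$$
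*Hence, with $r$ as at (1.2), $\|\hat g-g\|=O_p(n^{-r})$ if $s<1/2$ and $\eta$ is sufficiently small, and $\|\hat g-g\|=O_p(n^{4\eta-r})$ if $s\ge1/2$.*

Call $\rho_n$ a *lower rate* for a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check g}\ \sup P(\|\check g-g\|\ge c\rho_n)>0 .$$
Here the infimum is over all estimators and the supremum is over the class.

**Theorem 3.** *Let the constants $B_k$ be sufficiently large, depending on $s$ and $\beta$. The following hold even when $X$, $U$ and $V$ are required to be independent.*

*(a) The sequence $n^{-s/(2\alpha+1)}$ is a lower rate for $\mathcal C$. It is already a lower rate for a subclass in which the distributions of $X$ and $U$ are fixed and $V$ is standard normal.*

*(b) The sequence $n^{-s_1/(2\alpha+2s_1)}$ is a lower rate for $\mathcal C$. For $s\le1$ this remains true with $f_X$ fixed and $U$ symmetric.*

*(c) If the first inequality in (4.1) is dropped, then $n^{-\epsilon}$ is a lower rate for every $\epsilon>0$. This remains true with $f_X$ fixed, $V$ standard normal and $E(U)=0$.*

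Theorem 2 and parts (a) and (b) of Theorem 3 together establish (1.2).

**Remark 2.** Purely normal errors violate A1(b), and means with jumps in $[-1,2]$ violate A2. Our class therefore does not contain that of Hall, Penev and Tran (2018), and we give no rate for their estimator. For $s\ge1/2$ we determine the exponent but not factors of order $n^{o(1)}$. For $s>1$, the two error distributions used to prove (b) have different means, so a faster rate may be possible if $E(U\mid X)=0$ is also imposed.

## Supplementary Materials

This part contains the proofs. The letters $C$ and $c$ denote positive constants, which in Section S3 are uniform over $\mathcal C$. We write $O(h^\infty)$ for a term that is $O(h^N)$ for every $N$. The interval $bI$ has the same centre as $I$ and length $b|I|$.

### S1. Preliminaries

Let $S^\gamma$ be the class of symbols $b(x,t)$ with $|\partial_x^k\partial_t^lb|\le C_{kl}(1+|t|)^{\gamma-l}$ for all $k,l$. The operator with symbol $b$ maps $e^{itx}$ to $b(x,t)e^{itx}$, and acts continuously on tempered distributions. We use the following standard facts (Hörmander (1985, Section 18.1)). Their conclusions are uniform when the constants in their hypotheses are.

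(i) The transpose of the operator with symbol $b\in S^\gamma$ has symbol $b(x,-t)$ modulo $S^{\gamma-1}$.

(ii) The product of operators with symbols $b_1\in S^{\gamma_1}$ and $b_2\in S^{\gamma_2}$ has symbol $\sum_{k<N}(-i)^k\partial_t^kb_1\,\partial_x^kb_2/k!$ modulo $S^{\gamma_1+\gamma_2-N}$.

(iii) Let $A$ have symbol $b\in S^\gamma$, with $|b|\ge c|t|^\gamma$ for large $|t|$ and for $x$ near the support of some $\zeta\in C_c^\infty$. Then $QAu=\zeta u+Ru$, where $R$ has a symbol in every $S^{-N}$, and $Q$ has a symbol $q\in S^{-\gamma}$ that vanishes for $x$ outside the support of $\zeta$.

The operator with symbol $a$ maps $u$ to $f_X(x)E\{u(W)\mid X=x\}$, and $T$ is its transpose. Take $\zeta$ supported in $(-1,2)$ and equal to 1 on $[-1/2,3/2]$. By A1, (i) and (iii),
$$\zeta g=Qm_1-Rg,$$
where $Q$ has a symbol $q\in S^\beta$, and $Rg$ has bounded derivatives of every order.

*Separation of frequencies.* For $A=T$ or $A=Q$,
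$$\|(1-P_h)AP_{4h}u\|_\infty=O(h^\infty)\|u\|_\infty .\tag{S.1}$$
Indeed, $h^{-N}\{1-\chi(ht)\}$ is bounded in $S^N$, $\chi(4ht)$ is bounded in $S^0$, and their supports are disjoint. All terms of the expansion in (ii) therefore vanish. Thus $h^{-N}(1-P_h)AP_{4h}$ has a symbol bounded in $S^{-2}$, and hence a kernel bounded by $C(1+|w-x|)^{-2}$.

Since $\Delta_h=P_{h/2}(1-P_h)$, (S.1) also holds with $\Delta_h$ in place of $1-P_h$. Taking $u=1$ shows that $W$ has a bounded density $T1$. Consequently $m_1$ and $m_2$ are bounded.

*Locality.* Say that $A_h$ is *local of size $h^\gamma$* if its kernel is bounded by $C_Nh^{\gamma-1}(1+|w-x|/h)^{-N}$ for every $N$. Splitting $u$ at the boundary of $2I$ and using Young's inequality gives
$$\|A_hu\|_I\le Ch^\gamma\|u\|_{2I}+C_Nh^\gamma(h/|I|)^N\|u\|_\infty .\tag{S.2}$$
The same holds with supremum norms over $I$ and $2I$.

The operator $P_h$ is local of size 1. The kernel of $\Delta_hT$ is
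$$(2\pi)^{-1}\int e^{it(x-w)}\{\chi(ht/2)-\chi(ht)\}\,a(x,t)\,dt ,$$
so integration by parts shows that it is local of size $h^\beta$. In the same way $Q\Delta_h$ is local of size $h^{-\beta}$. Since $\Delta_h=(\Delta_{2h}+\Delta_h+\Delta_{h/2})\Delta_h$, the function $Q\Delta_hm_1$ is the image of $\Delta_hm_1$ under an operator that is local of size $h^{-\beta}$.

*The truncation error.* Put
$$e_h=\sum_{h'\le h}Q\Delta_{h'}m_1=\zeta g+Rg-QP_hm_1 .$$
The second expression gives $\|e_h\|_\infty\le Ch^{-\beta}$. Together with (S.1), it also shows that, uniformly on compact subsets of $(-1/2,3/2)$,
$$(1-P_{h/4})g=(1-P_{h/4})e_h+O(h^\infty).\tag{S.3}$$

### S2. Proof of Theorem 1

**Lemma 1.** *Assume A1. Let $\Omega\subset(-1/2,3/2)$ be an open interval on which $g$ is continuous, and let $\gamma>0$. All bounds below are uniform on compact subsets of $\Omega$.*

*(a) If $g-P_hg=O(h^\gamma)$, then $\Delta_hm_1=O(h^{\beta+\gamma})$.*

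*(b) If $\Delta_hm_1=O(h^{\beta+\gamma})$, then $e_h=O(h^\gamma)$ and $g-P_hg=O(h^\gamma)$.*

*(c) If $g-P_hg=O(h^\gamma)$ and $g$ is Hölder continuous of order $\sigma\le\min(\gamma,1)$ on $\Omega$, then*
$$\Delta_hm_2-2g\,\Delta_hm_1=O(h^{\beta+\gamma+\sigma}).$$

*Proof.* By (S.1),
$$\Delta_hTu=\Delta_hT(u-P_{4h}u)+O(h^\infty)\|u\|_\infty .\tag{S.4}$$
With $u=g$, locality gives (a). Under the hypothesis of (b), locality gives $Q\Delta_hm_1=O(h^\gamma)$. Summing over scales gives $e_h=O(h^\gamma)$, and (S.3) completes (b).

For (c), fix $w$ and put $z=g(w)$, $g_1=P_{16h}g$ and $g_2=g-g_1$. By (2.1), $m_2-2zm_1$ is the image under $T$ of
$$v+(g_1^2-2zg_1)+g_2\{2(g-z)-g_2\}.$$
We have $v-P_{4h}v=O(h^\infty)$. The second term has frequencies at most $1/(4h)$, so it is fixed by $P_{4h}$. By (S.4), $\Delta_hT$ maps both terms to $O(h^\infty)$. The third term is bounded, and is at most $Ch^\gamma(|x-w|^\sigma+h^\gamma)$ for $x$ in a fixed neighbourhood of $w$. Integrating it against the kernel of $\Delta_hT$ gives (c). ∎

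Suppose now that $g(x_0)\ne\tilde g(x_0)$. Choose an open interval $\Omega\subset(-1/2,3/2)$, containing $x_0$, on which $|g-\tilde g|\ge c$. Let $\sigma\in(0,1)$ be a common Hölder exponent. The two models share $m_1$ and $m_2$. By Lemma 1(a), $\Delta_hm_1=O(h^\mu)$ with $\mu=\max(\beta,\tilde\beta)+\sigma$.

Suppose this bound holds for some $\mu$ at least that large. Apply parts (b) and (c) in each model and subtract. This gives
$$(g-\tilde g)\,\Delta_hm_1=O(h^{\mu+\sigma}),$$
so the bound holds for $\mu+\sigma$. By induction it holds for every $\mu$.

Part (b) now gives $\Delta_hg=O(h^\infty)$ on compact subsets of $\Omega$. As $\Delta_hg=P_{h/4}\Delta_hg$, the same is true of each derivative of $\Delta_hg$. Hence $g=P_1g+\sum_h\Delta_hg$ is infinitely differentiable on $\Omega$, contrary to assumption. ∎

### S3. Proof of Theorem 2

**Lemma 2.** *For large $n$, every $h\in\mathcal H$ and every block $I$,*
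$$ch^\alpha\le\|Z_1\|_I\le Ch^\alpha,\qquad \|Z_2\|_I\le Ch^\alpha,\qquad \|e_h\|_I\le Ch^s .$$
*Moreover, on $[0,1]$,*
$$|Z_2-2gZ_1|\le CMh^{\alpha+s_1},\qquad |g-\bar g|\le CM^2h^{s_1},\qquad |e_h|\le C .$$

*Proof.* Since $M\ge h^{-\eta/2}$, we have $h'/|I|\le Ch'^{\,\eta/2}$ for all $h'\le4h$. So A2 applies at these scales to fixed multiples of $I$, and the last term in (S.2) is $O(h'^{\,\infty})\|u\|_\infty$.

By (S.4), (S.2) and A2, $\|\Delta_{h'}m_1\|_{2I}\le Ch'^{\,\alpha}$ for $h'\le h$. Summing over scales gives $\|Z_1\|_I\le Ch^\alpha$. Applying $Q$ before summing gives $\|e_{h'}\|_I\le Ch'^{\,s}$ for $h'\le h$.

For the lower bound, let $L\ge2$ be a fixed power of two. When $M\ge2L$,
$$e_h=e_{h/L}+Q(P_{h/L}-P_{2h})Z_1 .$$
The operator applied to $Z_1$ is local of size $h^{-\beta}$, with constants depending on $L$. By A2, (S.3) and (S.2),
$$ch^s\le\|(1-P_{h/4})g\|_{I/4}\le C\|e_h\|_{I/2}+O(h^\infty)\le CL^{-s}h^s+C_Lh^{-\beta}\|Z_1\|_I+O(h^\infty).$$
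Choosing $L$ large proves that $\|Z_1\|_I\ge ch^\alpha$.

Next put $\epsilon=\min(\eta/4,s_1/2)$. Apply the Cauchy–Schwarz inequality to $\Delta_{h'}g=P_{h'/4}\Delta_{h'}g$ over an interval of length $h'^{\,1-\epsilon}$. By A2, as $h'\to0$,
$$\Delta_{h'}g=O(h'^{\,s-\epsilon}),\qquad (\Delta_{h'}g)'=O(h'^{\,s-1-\epsilon})$$
on $[-1/2,3/2]$. Summing over scales, $g-P_{h'}g=O(h'^{\,s-\epsilon})$ there, and $g$ is Hölder continuous of order $s_1-\epsilon$.

Lemma 1 now gives $|e_h|\le C$ and $|Z_2-2gZ_1|\le Ch^{\alpha+s_1-2\epsilon}$ on $[0,1]$. Also $|g-\bar g|\le C(Mh)^{s_1-\epsilon}$. The remaining claims follow because $2\epsilon\le s_1$ and $h^{-2\epsilon}\le M$. ∎

**Lemma 3.** *There is $u^\circ\in\mathcal L$, depending on the model and on part 0 of the data, such that $E\|u^\circ-g\|^2\le Cn^{-2s/(2\alpha+1)}$ and $E\|u^\circ\|_\infty\le C$.*

*Proof.* Take $h_0\in\mathcal H$ with $h_0\asymp n^{-1/(2\alpha+1)}$. On $[0,1]$,
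$$g=\zeta\,(QP_1m_1-Rg)+\sum_{h_0<h\le1}Q\Delta_hm_1+e_{h_0}.$$
The first term has bounded derivatives of every order. It is therefore within $O(M^{-N})$, for every $N$, of a trigonometric polynomial of degree $M$.

Let $\psi$ be smooth, equal to 1 for $1\le|t|\le4$, and supported in $1/2\le|t|\le5$. The function $h^\beta q(x,t/h)\psi(t)$ is supported inside $(-\pi,\pi)\times(-2\pi,2\pi)$, and each of its derivatives is bounded uniformly in $h\le1$. On that rectangle it equals $\sum_{k,l}c_{hkl}e^{ikx+ilt/2}$, where $|c_{hkl}|\le C_N(1+|k|+|l|)^{-N}$. Hence, for $x\in[0,1]$,
$$Q\Delta_hm_1(x)=h^{-\beta}\sum_{k,l}c_{hkl}\,e^{ikx}\,\Delta_hm_1(x+lh/2).$$

Keep the terms with $|k|,|l|\le M$, and replace $m_1$ in them by $\hat m_1^{(0)}$. Sum over $h_0<h\le1$, add the trigonometric polynomial, and take the real part. This defines $u^\circ\in\mathcal L$. The discarded terms total $O(h_0^{-\beta}M^{-N})$, which is $O(n^{-1})$ for large $N$. The term $e_{h_0}$ is controlled by Lemma 2.

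It remains to bound the effect of $d_h=\Delta_h(\hat m_1^{(0)}-m_1)$. Since $nh\ge1$, Rosenthal's inequality and A1(d) give
$$E\int_{\mathbb R}|d_h|^p\le C_p(nh)^{-p/2},\qquad p\ge2 .$$
With $p=2$, the root mean square contribution to $\|u^\circ-g\|$ is at most $C\sum_{h>h_0}h^{-\beta}(nh)^{-1/2}\le Ch_0^s$. Also $d_h=P_{h/4}d_h$, so $\|d_h\|_\infty\le Ch^{-1/p}(\int|d_h|^p)^{1/p}$. The contribution to $E\|u^\circ\|_\infty$ is then at most $Ch_0^{s-1/p}$, which is bounded for large $p$. ∎

**Step 1: stochastic error.** Put
$$\nu_h=(nh^{2\alpha})^{-1/2}+(nh^{2\alpha+1/2})^{-1},\qquad D_k=\hat Z_1^{(1)}\hat Z_k^{(2)}-Z_1Z_k .$$
Let $\delta$ be either $\delta_1=\hat Z_1^{(1)}-Z_1$ or $\delta_2=\hat Z_k^{(2)}-Z_k$. Because $E(Y^{2k}\mid W=w)f_W(w)$ is bounded,
$$E\langle u,\delta\rangle^2\le C\|u\|^2/n\quad\text{for fixed }u,\qquad E\,\delta(w)^2\le CM/(nh).$$
Now $D_k=Z_k\delta_1+Z_1\delta_2+\delta_1\delta_2$, and $\delta_1$ and $\delta_2$ are independent. If $e$ is fixed and constant on blocks, Lemma 2 gives $\|eZ_k\|\le Ch^\alpha\|e\|$. Therefore
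$$E\langle e,D_k\rangle^2\le C\|e\|^2\Big(\frac{h^{2\alpha}}n+\frac M{n^2h}\Big)\le CMh^{4\alpha}\nu_h^2\|e\|^2.\tag{S.5}$$

Let $\Pi'$ project onto the span of all products of two elements of $\mathcal L_h$. This space contains $\mathcal L_h$, has dimension $O(M^4\log^2n)$, and is independent of $D_1$ and $D_2$. Let $\xi_h$ be the supremum of $\|\Pi_h(D_2-2uD_1)\|$ over $u\in\mathcal L_h$ with $\|u\|_\infty\le M$. Testing against unit vectors of $\mathcal L_h$ shows that
$$\xi_h\le\|\Pi'D_2\|+2M\|\Pi'D_1\|.$$
Apply (S.5) to an orthonormal basis, conditionally on part 0. This gives $E\xi_h^2\le CM^7(\log n)^2h^{4\alpha}\nu_h^2$. Since $\mathcal H$ has $O(\log n)$ elements,
$$\max_{h\in\mathcal H}\ \xi_h\big/(M^4h^{2\alpha}\nu_h)\to0\quad\text{in probability}.\tag{S.6}$$

**Step 2: a fixed scale.** By Lemma 3 we may assume that $\|u^\circ\|_\infty\le M$. Then $u^*=\overline{u^\circ}$ satisfies the constraints of the minimisation. Put $\Psi(u)=Z_1(Z_2-2uZ_1)$. Since $S_h(\hat g_h)\le S_h(u^*)$,
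$$\|\Pi_h\Psi(\hat g_h)\|\le\|\Pi_h\Psi(u^*)\|+2\xi_h .$$
The function $e=\hat g_h-u^*$ lies in $\mathcal L_h$. By the lower bound in Lemma 2,
$$ch^{2\alpha}\|e\|^2\le2\int_0^1e^2Z_1^2=\langle e,\Psi(u^*)-\Psi(\hat g_h)\rangle\le2\|e\|\big\{\|\Pi_h\Psi(u^*)\|+\xi_h\big\}.$$
Next,
$$\Psi(u^*)=Z_1(Z_2-2gZ_1)+2(g-\bar g)Z_1^2+2(\bar g-u^*)Z_1^2 .$$
Test this against functions that are constant on blocks. Lemma 2 and the inequality $\|\bar g-u^*\|\le\|g-u^\circ\|$ give
$$\|\Pi_h\Psi(u^*)\|\le Ch^{2\alpha}\big(M^2h^{s_1}+\|u^\circ-g\|\big).$$
Consequently
$$\|\hat g_h-g\|\le b_h+Ch^{-2\alpha}\xi_h,\qquad\text{where } b_h=C\big(M^2h^{s_1}+\|u^\circ-g\|\big).\tag{S.7}$$

**Step 3: the chosen scale.** At $h=M^{-2}$ we have $\|Z_1\|^2\asymp M^{-4\alpha}$. By (S.5) with $e=1$, the statistic $\langle\hat Z_1^{(1)},\hat Z_1^{(2)}\rangle$ estimates $\|Z_1\|^2$ with mean squared relative error $O(M\nu_h^2)$. This tends to zero because $\eta<1/(4\alpha+4)$. So, with probability tending to one, $|\hat\alpha-\alpha|\le C/\log n$, and then $\lambda_h\asymp M^4\nu_h$ throughout $\mathcal H$.

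By (S.6) and (S.7), with probability tending to one,
$$\|\hat g_h-g\|\le b_h+\lambda_h/4\quad\text{for all }h\in\mathcal H .$$
Here $b_h$ increases with $h$, $\lambda_h$ decreases, and $\lambda_h\le C\lambda_{2h}$. We claim that
$$\|\hat g-g\|\le C\min_{h\in\mathcal H}(b_h+\lambda_h).\tag{S.8}$$

Let $h^*$ be the largest $h\in\mathcal H$ with $b_h\le\lambda_h/4$. It passes the test that defines $\hat h$, so $\hat h\ge h^*$ and $\|\hat g-g\|\le3\lambda_{h^*}/2$. For $h\le h^*$ we have $\lambda_{h^*}\le\lambda_h$. For $h>h^*$ we have $\lambda_{h^*}\le C\lambda_{2h^*}\le4Cb_h$. If there is no such $h^*$, comparison with the smallest $h\in\mathcal H$ gives $\|\hat g-g\|\le6\min_hb_h$. This proves (S.8).

Finally take $h\asymp n^{-1/\kappa}$, which lies in $\mathcal H$ because $1/2<\kappa\le2\alpha+2$. At this scale $\nu_h\le Ch^{s_1}$. The theorem follows from (S.8) and Lemma 3. ∎

### S4. Proof of Theorem 3

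Let $f$ be the standard Cauchy density, $\varphi$ the standard normal density, and $f_0$ the density with $f_0^{Ft}(t)=(1+t^2)^{-\beta/2}$. Put $G(y)=e^{-y^2/3}$ and $\sigma=\min(s,1/2)$. Fix an integer $N_0$ with $N_0\sigma\ge\alpha+1$.

In each comparison below, one model has $X\sim f$, $U\sim f_0$, and $V$ equal to a standard normal variable plus an independent bounded one. Its density for $(W,Y)$ satisfies $p(w,y)\ge cf(w)e^{-3y^2/5}$. So any other density $\tilde p$ has chi-squared distance from $p$ at most
$$C\iint(1+w^2)\,e^{3y^2/5}\,(\tilde p-p)^2\,dw\,dy.\tag{S.9}$$
When this is $O(1/n)$, the two error probabilities of any test based on $3n$ observations have a sum bounded away from zero (Tsybakov (2009, Theorem 2.2)).

Write $O_*(\delta)$ for a function of $(x,y)$ bounded by $C\delta f(x)G(y)$. If $\tilde p-p=O_*(\delta)$, then (S.9) is $O(\delta^2)$. Since $f(x-u)\le2(1+u^2)f(x)$, convolution in $x$ with a function $k$ multiplies such a bound by at most $2\int(1+u^2)|k(u)|\,du$.

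We need two properties of $f_0$. Integration by parts gives, for all $k$ and $N$,
$$|(\Delta_hf_0)^{(k)}(u)|\le C_{kN}h^{\beta-1-k}(1+|u|/h)^{-N}.\tag{S.10}$$
Also
$$\sum_{h\le1}h^{\beta-1}(1+|u|/h)^{-2}\le Cf_0(u),\qquad 0<|u|\le1.\tag{S.11}$$
Indeed, both sides of (S.11) are of exact order $|u|^{\beta-1}$, $1+\log(1/|u|)$ or $1$, according as $\beta<1$, $\beta=1$ or $\beta>1$. For $f_0$ this is the classical behaviour of the Bessel kernel (Aronszajn and Smith (1961)).

**Lemma 4.** *Let $0\le\tau\le h$. Suppose that $f^\dagger$ is real, integrates to 1, and is at least $f_0/2$ on $[-1,1]$. Suppose also that $f^\dagger-f_0(\cdot+\tau)$ and each of its derivatives are $O(h^N|u|^{-N})$ on $|u|\ge1/2$, for every $N$. Then for small $h$ there is a probability density $\tilde f_0$, with the same mean as $f^\dagger$, such that $\tilde f_0-f^\dagger$ is $O(h^\infty)$ in every Schwartz seminorm. It is symmetric if $\tau=0$ and $f^\dagger$ is symmetric.*

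*Proof.* The function $\chi(2u)f^\dagger(u)+\{1-\chi(2u)\}f_0(u+\tau)$ is nonnegative, and is bounded away from zero on $[-1,1]$. It differs from $f^\dagger$ by $O(h^\infty)$ in every Schwartz seminorm. Adding $O(h^\infty)$ multiples of $\chi(2u)$ and $u\chi(2u)$ restores the mass and the mean. ∎

**Proof of (a).** Take $X\sim f$, $U\sim f_0$ and $V\sim\varphi$. Let $g_0$ be a fixed series (3.1); it is Hölder continuous of order $\sigma$. Let $h\asymp n^{-1/(2\alpha+1)}$, and fix a finite-dimensional subspace of $C_c^\infty(0,1)$ of dimension greater than $(N_0+1)^3$. For $0\le k<1/h$, consider the integrals
$$\int_0^1\psi(z)^j\,g_0(kh+hz)^l\,z^m\,dz,\qquad 0\le j,l,m\le N_0,\quad j\text{ odd}.$$
They are continuous, odd functions of $\psi$. By the Borsuk–Ulam theorem they all vanish at some $\psi_k$ in the subspace with $\|\psi_k\|=1$.

Put $\delta_k(x)=ch^s\psi_k(x/h-k)$, and consider the means $g_0+\delta$, where $\delta=\sum_k\pm\delta_k$. For every $h'$ we have $\|\delta-P_{h'}\delta\|_\infty\le Cch'^{\,s}$. For $h'\ge h$ this follows from the size of $\delta$, and for $h'<h$ from Taylor expansion. So all these means satisfy A2 when $c$ is small.

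Reversing the $k$th sign changes $p$ by $\pm f_0*(fd)$, where
$$d=\varphi(y-g_0-\delta_k)-\varphi(y-g_0+\delta_k).$$
On the $k$th cell, expand $\varphi$ to degree $N_0$ about $y-g_0(kh)$. This gives $d=d_0+d_1$, both supported in the cell, with $|d_0|\le Ch^sG$ and $|d_1|\le Ch^{N_0\sigma}G$. The function $d_0$ is a polynomial in $g_0$ and $\delta_k$ that is odd in $\delta_k$. Its moments up to order $N_0$ therefore vanish, and $|d_0^{Ft}(t)|\le Ch^{s+1}|ht|^{N_0}G$.

Use this bound for $|t|\le1/h$, and Plancherel's identity for larger $|t|$ and for $d_1$. It follows that the Sobolev norm of $d$ in $H^{-\beta}$ is at most $Ch^{\alpha+1/2}G$. Multiplication by $f(x)$ or by $xf(x)$ is bounded on $H^{-\beta}$. Also $f_0^{Ft}$ and its derivative are $O\{(1+|t|)^{-\beta}\}$. Hence (S.9) is $O(h^{2\alpha+1})=O(1/n)$.

By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), for any estimator of the signs there is a configuration at which the expected proportion of errors is bounded away from zero. A fixed positive proportion is then wrong with probability bounded away from zero. Estimate each sign by the better fit to $\check g$ on its cell. Each wrong sign contributes at least $c^2h^{2s+1}$ to $\|\check g-g\|^2$, so $h^s$ is a lower rate. ∎

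**Proof of (b).** Let $L\ge4N_0$ be a power of two, and take $h=L^{-J}\asymp n^{-1/(2\alpha+2s_1)}$. Split $g=\sum_{j\ge1}L^{-js}\cos(L^jx)$ as $g_-+g_+$, where $g_-$ contains the terms with $j<J$. Then $g_-$ has frequencies at most $1/(Lh)$, and is Hölder continuous of order $\sigma$ uniformly in $J$. The function $g_+$ is $O(h^s)$, has period $2\pi h$, and has mean zero.

For a small $c>0$, put $(\mu,\tau)=(1+c,0)$ if $s\le1$, and $(\mu,\tau)=(1,ch)$ if $s>1$. Write $P=P_{4h}$, and define
$$\tilde g=g_-(\cdot-\tau)+\mu g_+,\qquad f^\dagger=Pf_0(\cdot+\tau)+\mu^{-1}(1-P)f_0 .$$
Both means have the form (3.1), and $\|\tilde g-g\|\asymp h^{s_1}$. For $s>1$ this holds because $g_-'\to g'\not\equiv0$ uniformly.

By (S.10) and (S.11), $|f^\dagger-f_0|\le Ccf_0$ on $[-1,1]$. Also
$$f^\dagger-f_0(\cdot+\tau)=(1-P)\{\mu^{-1}f_0-f_0(\cdot+\tau)\},$$
which by (S.10) meets the tail condition of Lemma 4. Let $\tilde f_0$ be the resulting density. The ratio of the transforms of $f^\dagger$ and $f_0$ is $\chi(4ht)e^{-it\tau}+\mu^{-1}\{1-\chi(4ht)\}$. This is bounded in $S^0$ and lies within $Cc$ of 1, so $\tilde f_0$ is an admissible error density.

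Let $V_0$ be standard normal, and let $\Theta$ be independent of it and uniform on $[0,2\pi h]$. The two models are as follows, and both belong to $\mathcal C$.

| Mean | Density of $X$ | Density of $U$ | Noise |
|---|---|---|---|
| $g$ | $f$ | $f_0$ | $V_0+\mu g_+(\Theta)$, with density $f_V$ |
| $\tilde g$ | $f(\cdot-\tau)$ | $\tilde f_0$ | $V_0+g_+(\Theta)$, with density $\tilde f_V$ |

Suppressing $y$, put
$$A(x)=f(x)\,Ef_V\{y-g_-(x)-g_+(\Theta)\}=f(x)\,E\tilde f_V\{y-g_-(x)-\mu g_+(\Theta)\}.$$
The two expressions agree by the choice of the noise distributions. Define $H$ and $\tilde H$ by
$$f(x)f_V\{y-g(x)\}=A(x)+H(x),\qquad f(x-\tau)\tilde f_V\{y-\tilde g(x)\}=A(x-\tau)+\tilde H(x).$$
We claim that
$$(1-P)A,\quad PH\quad\text{and}\quad P\tilde H\quad\text{are all }O_*(h^{N_0\sigma}).\tag{S.12}$$

To evaluate these at $w$, expand $f(x)$ to degree $N_0$ in $x-w$, and expand the noise density to degree $N_0$ in $g_-(x)-g_-(w)$. The remainder is at most
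$$Cf(w)G(y)\,|x-w|^{N_0\sigma}(1+|x-w|)^{N_0+3},$$
and so contributes $O_*(h^{N_0\sigma})$. For $A$, the main terms are polynomials in $x$ times powers of $g_-$ of degree at most $N_0$. Their frequencies are at most $1/(4h)$, so $P$ fixes them. For $H$, each such term is also multiplied by a function of period $2\pi h$ and mean zero. The frequencies are then at least $3/(4h)$, so $P$ annihilates them. The argument for $\tilde H$ is the same. This proves (S.12).

It follows from (S.12) and Lemma 4 that
$$\tilde p-p=\{(1-P)f_0\}*(\mu^{-1}\tilde H-H)+O_*(h^{\alpha+1}).$$
Since $Eg_+(\Theta)=0$, Taylor expansion in $g_+$ gives
$$H=-f\,\varphi'(y-g_-)\,g_++O_*(h^{2s}).$$
The same formula holds for $\mu^{-1}\tilde H$, with $f$ and $g_-$ shifted by $\tau$. When $\tau\neq0$ we have $s>1$, and $g_-$ is uniformly Lipschitz. In either case, therefore, $\mu^{-1}\tilde H-H=O_*(h^{s+s_1})$.

By (S.10), $\int(1+u^2)|(1-P)f_0|\le Ch^\beta$. Thus $\tilde p-p=O_*(h^{\alpha+s_1})$, and (S.9) is $O(1/n)$. Hence $h^{s_1}$ is a lower rate. ∎

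**Proof of (c).** For an integer $J$, let $\omega_J$ be smooth, odd and compactly supported, with $\omega_J(t)=j$ whenever $|t-j|\le1/4$ and $j$ is an integer with $|j|\le J$. Choose $\theta_J\in(0,1)$ decreasing so fast that $\exp(i\theta_J\omega_J)-1\to0$ in the Schwartz space as $J\to\infty$. Let $f^\dagger$ have transform
$$f_0^{Ft}(t)\exp\{i\theta_J\omega_J(ht)\}.$$
It is real, with mass 1 and mean 0. The difference $f^\dagger-f_0$ obeys the bounds (S.10), with constants that tend to zero as $J\to\infty$. So for large $J$, (S.11) and Lemma 4 give an error density $\tilde f_0$ with mean zero that satisfies A1 with constants independent of $J$.

Take $X\sim f$ and $V\sim\varphi$. Compare $g=h^s\cos(x/h)$, with error density $f_0$, and $\tilde g=h^s\cos(x/h+\theta_J)$, with error density $\tilde f_0$. Both means satisfy the upper bound in (4.1). Taylor expansion gives
$$f\,\varphi(y-g)=P_{8h}f\sum_{|j|\le J}c_j(y)e^{ijx/h}+O_*(h^{sJ}),\qquad |c_j|\le CG .$$
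The same holds for $\tilde g$, with $c_je^{ij\theta_J}$ in place of $c_j$.

The $j$th term has frequencies within $1/(4h)$ of $j/h$. On these, convolution with $f^\dagger$ equals $e^{-ij\theta_J}$ times convolution with $f_0$. The phase factors cancel, and so $\tilde p-p=O_*(h^{sJ})$. With $h\asymp n^{-1/(2sJ)}$, (S.9) is $O(1/n)$, while $\|\tilde g-g\|\asymp n^{-1/(2J)}$. Since $J$ can be arbitrarily large, (c) follows. ∎

### S5. Verification of the examples

For (3.1), $g-P_hg$ contains only frequencies above $1/h$, and their amplitudes sum to $O(h^s)$. This gives the upper bound in (4.1). Let $L^j$ be the first frequency that is at least $2/h$. Its amplitude is unchanged by $1-P_h$, and it differs from all the other frequencies by at least $1/h$. So the average of $(g-P_hg)\cos(L^jx+\theta_j)$ over $I$ is
$$c_jL^{-js}/2+O(h^{s+1}/|I|).$$
The Cauchy–Schwarz inequality gives the lower bound for small $h$.

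In the Gaussian example, $\Gamma-P_h\Gamma$ is stationary, with variance $\sigma_h^2\asymp h^{2s}$ and spectral density at most $Ch^{2s+1}$. Its covariance operator on $L_2(I,dx/|I|)$ thus has trace $\sigma_h^2$ and norm at most $Ch^{2s+1}/|I|$. By Bernstein's inequality for weighted sums of chi-squared variables,
$$P\big(\|\Gamma-P_h\Gamma\|_I^2\notin[\sigma_h^2/2,\,2\sigma_h^2]\big)\le2\exp(-c|I|/h).$$

Cover $[-1,2]$ by adjacent cells of length $h(\log h)^2/4$. These probabilities are summable over cells and scales, so almost surely only finitely many of the events occur. Each interval $I$ in A2 contains cells of total length at least $|I|/2$, and is covered by cells of total length at most $2|I|$. Hence $\Gamma$ satisfies (4.1) for small $h$.

Finally, $g-\Gamma$ is smooth on $[-2,3]$ and is almost surely integrable against $(1+x^2)^{-1}$. So $(1-P_h)(g-\Gamma)=O(h^\infty)$ on $[-1,2]$, and $g$ satisfies A2. ∎
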